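# Exact Stability Thresholds for Weakly Damped Randomly Coupled Oscillators

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Randomly Coupled Oscillators (RCO) model of Ceni et al. (2023), a recurrent network of heterogeneous damped oscillators. Its known Jacobian bound certifies no stability when the damping is weak, which is the regime of long memory. In this regime we determine the exact first-order growth rate of worst-case products of Jacobians. For every coupling matrix and almost every choice of frequencies, the rate is a nonlinear Perron eigenvalue. For i.i.d. random couplings it solves a scalar equation, and the result holds uniformly in the step size and for arbitrarily large networks. The critical spectral radius is $\frac{\pi^{3/2}}{2}(\mathbb E[(\omega\varepsilon)^{-2}])^{-1/2}$, where $\omega$ and $\varepsilon$ are the frequency and damping of an oscillator. Below the threshold the echo state property holds for all input matrices, and above it the property fails for all input matrices of full row rank. We also prove that, for a given network, no constant quadratic contraction metric reaches the threshold.

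## 1. Introduction

A recurrent network must retain its input for a long time and still forget its initial state. Oscillator networks such as coRNN (Rusch & Mishra, 2021) balance these demands through their damping. Ceni et al. (2023) introduced a heterogeneous version, hcoRNN, and its untrained counterpart, RCO, later called the Random Oscillators Network (Ceni et al., 2024).

The main theorem of Ceni et al. (2023, Theorem 4.1) bounds the Euclidean norm of the one-step Jacobian. With step size $\tau$, the bound can be below one only if every damping coefficient exceeds $1/(1+\tau)$. They report that a network certified in this way fails on their benchmarks.

In this paper, damping and coupling are both of a small order $\delta$, so that an oscillator retains information for a time of order $1/\delta$. We replace the one-step estimate by matching upper and lower bounds over any number of steps. Our results are these.

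- Theorem 4.1 shows that the worst-case growth per step is $\exp(\tau\delta(\Lambda+o(1)))$. It gives $\Lambda$ for every coupling matrix and all nonresonant frequencies.
- Proposition 4.2 deduces sufficient and necessary conditions for stability that meet at one threshold. Proposition 4.3 locates this threshold within the sharp factor $4/\pi$ using an ordinary spectral radius.
- Theorem 4.4 gives the exact rate and threshold for random networks. The admissible $\delta$ does not shrink with the network size, and no arithmetic condition on the frequencies is needed. The threshold is at least $\pi^{3/2}\approx5.57$ times what can be certified from the coupling norm and the parameter ranges.
- Proposition 4.5 shows that constant quadratic metrics lose a fixed factor for every coupling matrix. Optimising such a metric therefore cannot recover our threshold.

## 2. Reservoir Computing background

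The standard stability requirement for a reservoir is the Echo State Property (ESP), see Yildiz et al. (2012). We write $\|\cdot\|$ for the Euclidean norm and its operator norm.

**Definition 2.1.** A system with states $X_k$ and inputs $u_k$ has the ESP if, for every compact set of input values and every bounded set of initial states,
$$\sup\|X_k-\overline X_k\|\to0\qquad(k\to\infty).$$
The supremum runs over pairs of trajectories with a common input.

The usual refinements of the Euclidean contraction test use weighted norms (Buehner & Young, 2006), diagonal Schur stability (Yildiz et al., 2012) or linear matrix inequalities (Revay et al., 2021). Each produces a constant quadratic metric. Small-gain conditions are also available (Chen & Nurdin, 2021). Stölzle & Della Santina (2024) prove input-to-state stability for a related oscillator network, in which the input acts outside the nonlinearity. Montanari et al. (2026) study how heterogeneity stabilises Jacobians at equilibria.

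In RCO, the input modulates the slopes of the activation and can cause parametric resonance. For one oscillator, destabilisation by a time-varying gain is classical (see Hinrichsen & Pritchard, 1992), and the case $N=1$ of our threshold is the familiar one for square-wave pumping. Chikmagalur & Bamieh (2024) treat networks under a prescribed periodic modulation. The ESP requires control of all modulations at once.

Several of our tools are borrowed. Averaging of controlled oscillations is developed by Bombrun & Pomet (2013). The closest calculation to ours concerns nonresonant oscillators under a bounded *additive* control, whose reachable sets are described by the torus average of $|\sum_jr_j\cos\psi_j|$ (see Fedorov & Ovseevich, 2016, Theorem 1, and the earlier work cited there). Our control is multiplicative, which leads to an eigenvalue problem in the sense of nonlinear Perron–Frobenius theory (Lemmens & Nussbaum, 2012). Bounding matrix products through invariant convex bodies goes back to Rota & Strang (1960).

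## 3. From Randomly Coupled Oscillators to slow amplitudes

Section 3.1 fixes the model, Section 3.2 relates the ESP to products of Jacobians, and Section 3.3 introduces the average that governs them.

### 3.1. Weakly damped RCO

**Definition 3.1.** Let $\gamma,\varepsilon\in(0,\infty)^N$, $W\in\mathbb R^{N\times N}$ and $\tau,\delta>0$. The RCO with damping $\delta\varepsilon$ and coupling $\delta W$ has state $X_k=(y_k,z_k)$ and update
$$
\begin{aligned}
y_{k+1}&=y_k+\tau z_{k+1},\\
z_{k+1}&=z_k+\tau\big(\tanh(\delta Wy_k+Vu_{k+1}+b)-\gamma\odot y_k-\delta\varepsilon\odot z_k\big).
\end{aligned}\tag{1}
$$

Here $\odot$ is the entrywise product. The same equations describe hcoRNN. Every Jacobian of (1) has the form
$$
J(S)=\begin{bmatrix}\mathbf I+\tau^2A&\tau(\mathbf I-\tau\delta\operatorname{diag}\varepsilon)\\ \tau A&\mathbf I-\tau\delta\operatorname{diag}\varepsilon\end{bmatrix},\qquad A=\delta SW-\operatorname{diag}\gamma,\tag{2}
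$$
where $S$ is diagonal with entries $s_j\in[0,1]$, called gains. With $\sigma=\delta\|W\|$ and $\xi=\max_j|1-\tau\delta\varepsilon_j|$, the bound of Ceni et al. (2023) is
$$
\|J(S)\|\le\max\big(\max_j|1-\tau^2\gamma_j|+\tau^2\sigma,\ \xi\big)+\tau\max(\xi,\gamma_{\max}+\sigma).\tag{3}
$$
Its right-hand side is at least $(1+\tau)\xi$, which tends to $1+\tau$ as $\delta\to0$.

### 3.2. Products of Jacobians

Define
$$
M_n=\max_{S_0,\dots,S_{n-1}}\|J(S_{n-1})\cdots J(S_0)\|,\qquad \lambda=\lim_{n\to\infty}\frac{\log M_n}{n}.
$$
By submultiplicativity, the limit exists and $M_n\ge e^{n\lambda}$. If $V$ has rank $N$, inputs realise every sequence of gains in $(0,1]$. Hence $M_n$ is the best bound on the $n$-step Jacobian that is, like (3), independent of $V$, $b$ and the input.

**Lemma 3.2.** *Trajectories with a common input satisfy $\|X_n-\overline X_n\|\le M_n\|X_0-\overline X_0\|$, so $\lambda<0$ implies the ESP. If $\lambda>0$, $\operatorname{rank}V=N$ and $\tau^2\gamma_j+2\tau\delta\varepsilon_j<4$ for all $j$, then the ESP fails.*

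Appendix A contains the proof.

### 3.3. Oscillator amplitudes

Assume $\tau^2\gamma_{\max}<4$. Define $\theta_j\in(0,\pi)$ and $\omega_j$ by
$$
2-2\cos\theta_j=\tau^2\gamma_j,\qquad \omega_j=\frac{\sin\theta_j}{\tau}=\sqrt{\gamma_j(1-\tau^2\gamma_j/4)}.
$$
When $\delta=0$, the linearised motion is $y_{k,j}=r_j\cos(\varphi_j+k\theta_j)$. For independent uniform angles $\psi_1,\dots,\psi_N$, put
$$
\Phi_j(r)=\mathbb E\Big|\sin\psi_j\sum_{l=1}^NW_{jl}r_l\cos\psi_l\Big|.\tag{4}
$$
To motivate (4), suppose that gain $j$ is switched on exactly when the coupling force increases the amplitude $r_j$. Averaging over the phases suggests that $r_j$ then changes by $\frac{\tau\delta}{2}(\Phi_j(r)/\omega_j-\varepsilon_jr_j)$ per step. The next section makes this precise for all times.

## 4. Linear stability analysis

We use the following quantities, where $r>0$ is meant entrywise:
$$
\Lambda(W)=\inf_{r>0}\max_j\frac12\Big(\frac{\Phi_j(r)}{\omega_jr_j}-\varepsilon_j\Big),\qquad
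P(W)=\inf_{r>0}\max_j\frac{\Phi_j(r)}{\omega_j\varepsilon_jr_j}.\tag{5}
$$

**Theorem 4.1.** *Fix $N,W,\gamma,\varepsilon$ and $\tau$, with $\theta_1,\dots,\theta_N,2\pi$ linearly independent over $\mathbb Q$. For every $\eta>0$ there are $\delta_0,C>0$ such that*
$$
e^{n\tau\delta(\Lambda-\eta)}\le M_n\le Ce^{n\tau\delta(\Lambda+\eta)}\qquad\text{for all }n\ge1,\ 0<\delta\le\delta_0.\tag{6}
$$
*If instead $\sqrt{\gamma_1},\dots,\sqrt{\gamma_N}$ are linearly independent over $\mathbb Q$, then for every $\eta>0$ there are $\tau_0,\delta_0,C>0$ such that (6) holds for all $\tau\le\tau_0$, with $\omega_j$ replaced by $\sqrt{\gamma_j}$ in (5).*

We prove this in Appendix B. Each independence hypothesis holds for almost every $\gamma$, and nothing is assumed about $W$. The sign of $\Lambda$ now decides stability.

**Proposition 4.2. Sufficient and necessary conditions.** *In the setting of Theorem 4.1, the following hold for all small $\delta$ (and all small $\tau$ in the second case).*

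- *If $P(W)<1$, the ESP holds for every $V$ and $b$, with exponential convergence.*
- *If $P(W)>1$, the ESP fails for every $V$ of rank $N$ and every $b$.*

The number $P(W)$ is close to an ordinary eigenvalue. Let $\Theta(W)^2$ be the spectral radius of the nonnegative matrix with entries $W_{jl}^2/(\omega_j\varepsilon_j)^2$.

**Proposition 4.3.** *For every $W$,*
$$
\frac1\pi\Theta(W)\le P(W)\le\frac4{\pi^2}\Theta(W),
$$
*and both constants are attained.*

Both propositions are proved in Appendix C. Thus $\Theta<\pi^2/4$ is sufficient for stability, and $\Theta\le\pi$ is necessary. In particular, it suffices that row $j$ of $W$ has Euclidean norm below $\frac{\pi^2}{4}\omega_j\varepsilon_j$ for each $j$.

The value $\delta_0$ in Theorem 4.1 depends on the network. In a large reservoir with fixed damping, many frequencies lie within distance $\delta$ of one another, and that theorem does not apply. The next result covers this situation.

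Let $(\gamma_j,\varepsilon_j)$ be i.i.d. with compact support in $(0,\infty)^2$, and assume that $\gamma_1$ has no atoms. Put $\varepsilon_*=\operatorname{ess\,inf}\varepsilon_1$, and fix $\tau_0$ with $\tau_0^2\operatorname{ess\,sup}\gamma_1<4$. Independently, let $W=\rho G/\sqrt N$ with $\rho>0$. The entries of $G$ are i.i.d. from a fixed law with mean zero, variance one and finite fourth moment. In probability, $\|W\|\to2\rho$ (Yin et al., 1988), and the spectral radius of $W$ tends to $\rho$ (Bordenave et al., 2022). Define
$$
F(\mu)=\frac{4\rho^2}{\pi^3}\,\mathbb E\frac1{\omega_1^2(\varepsilon_1+2\mu)^2},\qquad
\Lambda_\infty=\inf\{\mu>-\varepsilon_*/2:F(\mu)<1\}.
$$

**Theorem 4.4.** *For every $\eta>0$ there are $\delta_0,C>0$, independent of $N$ and of $\tau\in(0,\tau_0]$, with the following property. With probability tending to one as $N\to\infty$, uniformly in $\tau$,*
$$
e^{n\tau\delta(\Lambda_\infty-\eta)}\le M_n\le Ce^{n\tau\delta(\Lambda_\infty+\eta)}\qquad\text{for all }n\ge1,\ 0<\delta\le\delta_0.
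$$
*In particular, fix $\tau$ and set*
$$
\rho_c=\frac{\pi^{3/2}}2\Big(\mathbb E\frac1{\omega_1^2\varepsilon_1^2}\Big)^{-1/2}.\tag{7}
$$
*For $\rho\ne\rho_c$ and sufficiently small $\delta$, the following hold with probability tending to one. If $\rho<\rho_c$, the ESP holds for every $V$ and $b$. If $\rho>\rho_c$, it fails for every $V$ of rank $N$ and every $b$.*

The proof occupies Appendix D. Our upper bounds use norms whose unit balls are slightly enlarged products of discs. Ellipsoids would not suffice.

**Proposition 4.5. Limits of quadratic metrics.** *Fix $N,W,\gamma,\varepsilon,\tau$, with pairwise distinct $\theta_j$. If $P(W)>2\sqrt2/\pi\approx0.9003$, then for all small $\delta$ there is no inner-product norm on $\mathbb R^{2N}$ in which every $J(S)$ is nonexpansive. This remains true if the norm may depend on $\delta$ and on the network.*

See Appendix E for the proof.

## 5. Comparison with earlier conditions

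**Frozen eigenvalues.** Suppose that the $\theta_j$ are distinct. First-order perturbation of the simple eigenvalues $e^{\pm i\theta_j}$, using (8) below, shows that the eigenvalues of $J(S)$ have moduli $1-\tau\delta\varepsilon_j/2+O(\delta^2)$, uniformly in $S$. For any fixed $W$ and small $\delta$, every individual Jacobian is therefore stable. No localisation of its eigenvalues can detect the threshold in Proposition 4.2.

**Effect of heterogeneity.** Take two identical oscillators and $W=w\begin{bmatrix}0&-1\\1&0\end{bmatrix}$ with $w>0$. After diagonalising $W$, the same calculation gives an eigenvalue of $J(\mathbf I)$ of modulus $1+\frac{\tau\delta}2(w/\omega-\varepsilon)+O(\delta^2)$. Stability is lost for $w>\omega\varepsilon$. After any nonresonant detuning, the limiting threshold is instead $w=\frac{\pi^2}4\sqrt{\omega_1\varepsilon_1\omega_2\varepsilon_2}$.

**Norm conditions.** By this example, a test that uses only $\|W\|$ and the range of the oscillator parameters cannot go beyond $\|W\|=\inf\omega\varepsilon$ as $\delta\to0$. This covers every sharpening of (3) in terms of the same data, and the unweighted small-gain test. For random couplings the limit is $\rho=\frac12\inf\omega\varepsilon$, whereas (7) is at least $\frac{\pi^{3/2}}2\inf\omega\varepsilon$.

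**Step size.** Our results give stable networks throughout the range $\tau^2\gamma_{\max}<4$. The condition $\tau^2\gamma_{\max}\le2$ in Proposition 4.5 of Ceni et al. (2023) is thus not necessary for the ESP.

## 6. Conclusion and future works

We determined the first-order worst-case growth rate of weakly damped RCO, for arbitrary couplings with nonresonant frequencies and for large random networks. In this regime, the gap between sufficient and necessary conditions independent of the input matrix is closed, apart from the critical case.

The results are asymptotic in $\delta$. We give no numerical value of $\delta_0$ and make no claim about strong damping. The sufficient conditions hold for every input matrix, but a fixed matrix of low rank may allow a larger threshold. Determining that threshold, and the next term in $\delta$, are natural further questions.

## A. Proof of Lemma 3.2

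The mean value theorem, applied to each activation, gives $X_{k+1}-\overline X_{k+1}=J(S_k)(X_k-\overline X_k)$ for some gains $S_k$. This proves the first claim.

Suppose that $\lambda>0$. For a bounded set of matrices, the growth rates of the largest norm and of the largest spectral radius of products agree (Berger & Wang, 1992). Some product of matrices $J(S)$ therefore has spectral radius above one. By continuity, its gains may be taken in $[c,1-c]$ for some $c>0$. Repeating them periodically gives an unbounded real solution of $Y_{k+1}=J(S_k)Y_k$.

Choose $h_0,p_0>0$ such that, for $|h|\le h_0$, the secant slope $\int_0^1\tanh'(p+th)\,dt$ is above $1-c$ at $p=0$ and below $c$ at $p=p_0$. It then takes every value in $[c,1-c]$ for $p\in[0,p_0]$. Choose $c'>0$ with $\delta\|W\|c'\le h_0$.

Start from $X_0=0$ and $\overline X_0=sY_0$. Since $V$ is onto, the input can give the first trajectory any preactivation in $[0,p_0]^N$. We can thus maintain $\overline X_k-X_k=sY_k$ up to and including the first time that $\|sY_k\|>c'$.

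The blocks of $J(0)$ have characteristic polynomials
$$x^2-(2-\tau\delta\varepsilon_j-\tau^2\gamma_j)x+1-\tau\delta\varepsilon_j.$$
By hypothesis, their roots lie inside the unit circle. As $\tanh$ is bounded, $X_k$ is bounded independently of the input. The inputs used above therefore lie in a ball independent of $s$. The time at which the distance exceeds $c'$ tends to infinity as $s\to0$, which contradicts the ESP. □

## B. Proof of Theorem 4.1

We first prove a comparison lemma whose constants do not depend on $N$ or $\tau$. It will also be used for Theorem 4.4.

Identify $\mathbb R^{2N}$ with $\mathbb C^N$ through
$$a_j=y_j-\frac i{\omega_j}\Big(z_j-\frac{\tau\gamma_j}2y_j\Big).$$
The map $J(S)$ first adds $\tau\delta(SWy-\varepsilon\odot z)$ to $z$ and then applies the step with $\delta=0$. In the new coordinates, that step is $R=\operatorname{diag}(e^{i\theta_j})$. Hence $J(S)=R(\mathbf I+\tau\delta B(S))$, where $B(S)$ is the real-linear map
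$$
(B(S)a)_j=-d_ja_j+\overline{d_j}\,\overline{a_j}-\frac{is_j}{\omega_j}(W\operatorname{Re}a)_j,\qquad d_j=\frac{\varepsilon_j}2\Big(1-\frac{i\tau\gamma_j}{2\omega_j}\Big).\tag{8}
$$

Write $\|a\|_N=\|a\|/\sqrt N$. For a window length $T$, let $\operatorname{avg}_k$ be the average over $0\le k<T$. Define
$$
\begin{aligned}
h_k(a)&=W\operatorname{Re}(R^ka),& m_j(a)&=\omega_j^{-1}\operatorname{avg}_k|h_{k,j}(a)|,\\
q_j(a)&=-i\omega_j^{-1}\operatorname{avg}_k e^{-ik\theta_j}s_{k,j}h_{k,j}(a),\quad&
p_j(a,\varphi)&=\omega_j^{-1}\operatorname{avg}_k\big(-\sin(\varphi+k\theta_j)h_{k,j}(a)\big)_+.
\end{aligned}
$$
As the gains of oscillator $j$ vary, $\operatorname{Re}(e^{-i\varphi}q_j(a))$ has maximum $p_j(a,\varphi)$ and takes every value between zero and this maximum. Moreover,
$$
|q_j(a)|\le m_j(a),\qquad|p_j(a,\varphi)-p_j(a',\varphi)|\le m_j(a-a'),\qquad\|\omega\odot m(a)\|_N\le\|W\|\|a\|_N.\tag{9}
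$$

Let $\mathbb T_r=\{x\in\mathbb C^N:|x_j|=r_j\text{ for all }j\}$, and let $\mathbb D_r$ be its convex hull, a product of discs. For $x\in\mathbb T_r$, write $p_j(x)=p_j(x,\arg x_j)$, with $\arg0=0$. Given a candidate rate $\mu$, put $g_j=(\mu+\varepsilon_j/2)r_j$. We assume, for some $K\ge1$, that
$$
\begin{gathered}
\|W\|,\ \omega_j,\ \omega_j^{-1},\ \tau\gamma_j,\ \varepsilon_j,\ |\mu|\le K,\qquad \mu+\varepsilon_j/2\ge1/K,\\
r_j\in\{0\}\cup[1/K,K],\qquad\|r\|_N\ge1/K.
\end{gathered}\tag{10}
$$
Let $1_I$ denote the indicator vector of an index set $I$, acting by entrywise multiplication. We say that $\mathrm H(\chi,\alpha)$ holds if
$$\|1_Im(v)\|_N\le\chi\|v\|_N\qquad\text{for all }v\in\mathbb C^N\text{ and all }|I|\le\alpha N.$$

**Lemma B.1.** *For every $K$ there is $\chi>0$ such that, for every $\alpha\in(0,1)$, there are $\beta,C_1>0$ with the following property. Assume (10), $\mathrm H(\chi,\alpha)$, $\tau T\ge1/\beta$ and $\delta\tau T\le\beta$. Assume that each $x\in\mathbb T_r$ has an exceptional set $E=E(x)$ with*
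$$\|1_E(1+m(x))\|_N\le\beta,\qquad m_j(x)\le K\quad(j\notin E).$$

*(i) If $r>0$ and $p_j(x)\le g_j-1/K$ for all $x\in\mathbb T_r$ and $j\notin E$, then $M_n\le C_1e^{n\tau\delta\mu}$ for all $n$.*

*(ii) If $p_j(x)\ge g_j+1/K$ for all $x\in\mathbb T_r$ and all $j\notin E$ with $r_j>0$, then $M_n\ge e^{n\tau\delta\mu}$ for all $n$.*

*Proof.* The constants $C$ and $C_0\ge1$ below depend only on $K$. With $C_0$ as in (14), we take
$$\chi=\frac1{2C_0K},\qquad\kappa=\frac{\sqrt\alpha}{2K^3},\qquad\beta=\chi\kappa.$$
Put $t=\delta\tau T\le\beta$ and $\mathcal A=\{x+v:x\in\mathbb T_r,\ \|v\|_N\le\kappa\}$. This set is invariant under $R$.

*Step 1: one window.* The map $R^{-T}J(S_{T-1})\cdots J(S_0)$ is the ordered product of the maps $\mathbf I+\tau\delta R^{-k}B(S_k)R^k$. The terms of order at least two have total norm at most $Ct^2$. The conjugate term in (8) is multiplied by $\operatorname{avg}_ke^{-2ik\theta_j}$, whose modulus is at most $1/(T\sin\theta_j)\le K\beta$. For $a\in\mathcal A$, this gives
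$$
a':=R^{-T}J(S_{T-1})\cdots J(S_0)a=a+t(-d\odot a+q(a))+e,\qquad\|e\|_N\le Ct\beta.\tag{11}
$$

*Step 2: exceptional indices.* Write $a=x+v$ as in the definition of $\mathcal A$, and set $\varphi_j=\arg x_j$. Let $E'=\{j:m_j(v)>1/K\}$ and $I=E\cup E'$. By (9), $|I|/N\le\beta^2+K^6\kappa^2\le\alpha$. Thus $\|1_Im(v)\|_N\le\chi\kappa$, which in turn gives $\|1_{E'}\|_N\le K\chi\kappa$. Since $m_j(x)\le K$ outside $E$,
$$\|1_I(1+m(a))\|_N\le C(\beta+\chi\kappa).\tag{12}$$
For $j\notin I$, we have $m_j(a)\le K+1$ and $|p_j(a,\varphi_j)-p_j(x)|\le1/K$.

In case (i), let the gains be arbitrary. Set $w_j=q_j(a)$ outside $I$ and $w_j=0$ on $I$. Then $\operatorname{Re}(e^{-i\varphi_j}w_j)\le g_j$ for all $j$.

In case (ii), for $j\notin I$ with $r_j>0$, choose gains with $\operatorname{Re}(e^{-i\varphi_j}q_j(a))=g_j$. Set all other gains to zero. Put $w_j=q_j(a)$ outside $I$ and $w_j=g_je^{i\varphi_j}$ on $I$. Then $\operatorname{Re}(e^{-i\varphi_j}w_j)=g_j$ for all $j$, and $w_j=0$ when $r_j=0$.

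In both cases, (12) yields
$$|w_j|\le C,\qquad\|q(a)-w\|_N\le C(\beta+\chi\kappa).\tag{13}$$

*Step 3: invariance.* By (11), $a'=x'+v'$ with
$$x'=x+t(-d\odot x+w),\qquad v'=(1-td)\odot v+t(q(a)-w)+e.$$
For $s>0$ and $z\in\mathbb C$, we have $0\le|s+z|-s-\operatorname{Re}z\le|z|^2/(2s)$. Since $\operatorname{Re}d_j=\varepsilon_j/2$, each coordinate of $x'$ is within $Ct^2$ of the corresponding disc of $e^{\mu t}\mathbb D_r$ in case (i), and of the corresponding circle of $e^{\mu t}\mathbb T_r$ in case (ii). The same inequality and (10) give
$$|1-td_j|\le e^{\mu t}-t/K+Ct^2.$$
By (11) and (13), the $\|\cdot\|_N$-distance from $a'$ to the respective set is at most
$$e^{\mu t}\kappa-t\kappa/K+C_0t(\beta+\chi\kappa)=e^{\mu t}\kappa.\tag{14}$$

*Step 4: iteration.* In case (i), every product of length $T$ maps $\mathcal A$ into $e^{\mu t}\operatorname{conv}\mathcal A$. By linearity, it maps $\operatorname{conv}\mathcal A$ into that set too. The body $\operatorname{conv}\mathcal A$ lies between the centred balls of radii $\kappa$ and $K+1$. Products of fewer than $T$ factors have norm at most $e^{Ct}$. The change of coordinates and its inverse have norm at most $C$. This proves (i) with $C_1=C/\kappa$.

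In case (ii), suitable gains send any point of $\mathcal A$ into $e^{\mu t}\mathcal A$. All points of $\mathcal A$ have norm at least $1/(2K)$. Iterating gives $\lambda\ge\tau\delta\mu$, and $M_n\ge e^{n\lambda}$ proves (ii). □

The lower bound also needs a standard Perron–Frobenius argument.

**Lemma B.2.** *There is a nonzero $r\ge0$ with $\Phi_j(r)\ge\omega_j(\varepsilon_j+2\Lambda)r_j$ for all $j$.*

*Proof.* For $s>0$, put $f_j(r)=\Phi_j(r)/\omega_j+(\varepsilon_{\max}-\varepsilon_j)r_j+s$. Brouwer's theorem, applied to $f/\sum_jf_j$ on the simplex, gives $r>0$ with $f(r)=\ell r$. By (5), $\ell-\varepsilon_{\max}\ge2\Lambda$. Hence $\Phi_j(r)/\omega_j+s\ge(\varepsilon_j+2\Lambda)r_j$. Let $s\to0$ along a subsequence on which $r$ converges. □

*Proof of Theorem 4.1.* For $x\in\mathbb T_r$, the number $\omega_jp_j(x)$ is the average of the continuous function
$$\psi\mapsto\Big(-\sin\psi_j\sum_lW_{jl}r_l\cos\psi_l\Big)_+$$
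along $\psi=\varphi+k\theta$, where $\varphi_l=\arg x_l$. By the symmetry $\psi\mapsto-\psi$, its mean over the torus is $\Phi_j(r)/2$. Under the first hypothesis, Weyl's equidistribution theorem gives
$$p_j(x)\to\Phi_j(r)/(2\omega_j)\quad\text{uniformly on }\mathbb T_r\text{ as }T\to\infty.\tag{15}$$

For the upper bound, take $\mu=\Lambda+\eta$. By (5), some $r>0$ satisfies $\Phi_j(r)/(2\omega_j)<g_j$ for all $j$. Choose $K$ so that (10) holds, these gaps exceed $2/K$, and $\sum_l|W_{jl}|r_l/\omega_j\le K$. Take $\alpha=1/(2N)$, so that $\mathrm H(\chi,\alpha)$ is vacuous, and take $E=\varnothing$. By (15), Lemma B.1(i) applies for a large fixed $T$ and all $\delta\le\beta/(\tau T)$.

For the lower bound, note that $\Lambda\ge-\varepsilon_{\min}/2$. If the inequality is strict, take $\mu$ strictly between $\max(\Lambda-\eta,-\varepsilon_{\min}/2)$ and $\Lambda$, and take $r$ from Lemma B.2. Then $\Phi_j(r)/(2\omega_j)>g_j$ wherever $r_j>0$, and Lemma B.1(ii) applies in the same way. If equality holds, we use the determinants of the blocks of $J(0)$ instead:
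$$\lambda\ge\tfrac12\log(1-\tau\delta\varepsilon_{\min})=-\tau\delta\varepsilon_{\min}/2+O(\tau^2\delta^2).\tag{16}$$

Under the second hypothesis, take $T=\lceil L/\tau\rceil$. As $\tau\to0$, both $\theta_j/\tau$ and $\omega_j$ tend to $\sqrt{\gamma_j}$. The averages above are then Riemann sums that converge, uniformly in $\varphi$, to averages along $\varphi+s\sqrt\gamma$, $0\le s\le L$. By Weyl's theorem for flows, these converge uniformly to the torus means as $L\to\infty$. Choose $L$ large and then $\tau_0$ small. The preceding argument applies for all $\tau\le\tau_0$, with one $K$ and with $\delta_0=\beta/(L+\tau_0)$. □

## C. Proofs of Propositions 4.2 and 4.3

*Proof of Proposition 4.2.* Both $\Lambda<0$ and $P<1$ say that some $r>0$ satisfies $\Phi_j(r)<\omega_j\varepsilon_jr_j$ for all $j$. Both $\Lambda\le0$ and $P\le1$ say that, for every $s>0$, some $r>0$ satisfies $\Phi_j(r)\le\omega_j(\varepsilon_j+s)r_j$ for all $j$. Hence $\Lambda$ and $P-1$ have the same sign. Apply Theorem 4.1 with $\eta=|\Lambda|/2$, and then Lemma 3.2. □

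**Lemma C.1.** *Let $w\in\mathbb R^N$ and $h=\sum_lw_l\cos\psi_l$. For each $j$,*
$$\frac{\|w\|}\pi\le\mathbb E|h\sin\psi_j|\le\frac2\pi\mathbb E|h|\le\frac4{\pi^2}\|w\|.$$

*Proof.* Rotation invariance gives $\mathbb E|h|=\frac2\pi\mathbb E|\sum_lw_le^{i\psi_l}|$, so the last inequality follows from Cauchy–Schwarz. Sawa (1985) proved that $\mathbb E|\sum_lw_le^{i\psi_l}|\ge\frac{\sqrt\pi}2\|w\|$. Therefore
$$\mathbb E|h|\ge\|w\|/\sqrt\pi.\tag{17}$$

Put $Y=h-w_j\cos\psi_j$. Under the probability weight $\frac\pi2|\sin\psi_j|$, the variable $\cos\psi_j$ is uniform on $[-1,1]$. With $U$ uniform on $[-1,1]$ and independent of $Y$, we get
$$\mathbb E|h\sin\psi_j|=\tfrac2\pi\mathbb E|w_jU+Y|.$$
The function $x\mapsto\mathbb E|w_jx+Y|$ is even and convex. Also $\mathbb P(|\cos\psi_j|\le x)=\frac2\pi\arcsin x\le\mathbb P(|U|\le x)$ on $[0,1]$. This proves the middle inequality.

If $w_j=0$, the first inequality follows from (17). Otherwise, scale to $w_j=1$ and put $s=\sum_{l\ne j}w_l^2$. We must show that $2\mathbb E|U+Y|\ge\sqrt{1+s}$. For $s\ge4$, Jensen's inequality and (17) give $2\mathbb E|U+Y|\ge2\sqrt{s/\pi}\ge\sqrt{1+s}$. For $s\le4$, use
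$$2\mathbb E|U+x|=1+x^2-(|x|-1)_+^2\ge1+x^2-x^4/16.$$
Since $\mathbb EY^2=s/2$, $\mathbb EY^4\le3s^2/4$ and $(1+\sqrt5)^2<32/3$,
$$2\mathbb E|U+Y|\ge1+\frac s2-\frac{3s^2}{64}\ge1+\frac s2-\frac{s^2}{2(1+\sqrt{1+s})^2}=\sqrt{1+s}.\qquad\square$$

*Proof of Proposition 4.3.* The Collatz–Wielandt formula for nonnegative matrices gives
$$\Theta(W)=\inf_{r>0}\max_j\frac{(\sum_lW_{jl}^2r_l^2)^{1/2}}{\omega_j\varepsilon_jr_j}.$$
Apply Lemma C.1 with $w_l=W_{jl}r_l$. Diagonal matrices attain the lower constant, because $\mathbb E|\sin\psi\cos\psi|=1/\pi$. Signed permutation matrices with zero diagonal attain the upper one. □

## D. Proof of Theorem 4.4

We verify the hypotheses of Lemma B.1 with $T=\lceil L/\tau\rceil$, where $L$ is independent of $N$ and $\tau$. The abbreviation w.h.p. means with probability tending to one as $N\to\infty$, for fixed $L$ and uniformly in $\tau\le\tau_0$. None of the events below involves $\delta$.

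Split the oscillators into frequency bands
$$\mathcal B_n=\{j:2\pi n/T\le\theta_j<2\pi(n+1)/T\},\qquad0\le n<T.$$
Since $d\theta/d\sqrt\gamma\ge\tau$, the values $\sqrt{\gamma_j}$ in one band lie in an interval of length $2\pi/L$. Let $\nu=\nu(L)$ be $1/L$ plus the supremum of the probabilities that $\sqrt{\gamma_1}$ lies in such an interval. As there are no atoms, $\nu\to0$ when $L\to\infty$. By the Glivenko–Cantelli theorem and the limit of $\|W\|$, w.h.p.
$$\max_n|\mathcal B_n|\le\nu N,\qquad\|W\|\le3\rho.\tag{18}$$

The first lemma is of large sieve type. Its proof uses the Taylor expansion familiar from nonuniform Fourier transforms (Anderson & Dahleh, 1996).

**Lemma D.1.** *Let $A$ be a matrix with $N$ columns, and let $A_{\mathcal B}$ consist of the columns in $\mathcal B$. For all $a\in\mathbb C^N$,*
$$\big(\operatorname{avg}_k\|AR^ka\|^2\big)^{1/2}\le e^{2\pi}\max_n\|A_{\mathcal B_n}\|\,\|a\|.$$

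*Proof.* For $j\in\mathcal B_n$, write $\theta_j=(2\pi n+f_j)/T$ with $0\le f_j<2\pi$. Then
$$AR^ka=\sum_{p\ge0}\frac{(ik/T)^p}{p!}\sum_ne^{2\pi ikn/T}A_{\mathcal B_n}(f_j^pa_j)_{j\in\mathcal B_n}.$$
By Parseval's identity, the root mean square of the inner sum is at most $(2\pi)^p\max_n\|A_{\mathcal B_n}\|\|a\|$. Sum over $p$, using $k/T\le1$. □

**Lemma D.2.** *For every $\chi>0$ there is $\alpha\in(0,1)$ such that, for every sufficiently large $L$, $\mathrm H(\chi,\alpha)$ holds w.h.p.*

*Proof.* Fix $s>0$. By truncating and centring the entries, write $G=G'+G''$. Here $G'$ has i.i.d. centred entries bounded by some $D$, and $G''$ has i.i.d. centred entries with variance at most $s^2$ and finite fourth moment. By the norm limit of Yin et al. (1988), $\|G''\|\le3s\sqrt N$ w.h.p.

There are at most $(e/\alpha)^{2\alpha N}$ submatrices of $G'$ with at most $\alpha N$ rows and at most $\alpha N$ columns. Use $1/4$-nets of the two unit spheres and Hoeffding's inequality. The probability that one of these submatrices has norm above $2s\sqrt N$ is at most
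$$2(9e/\alpha)^{2\alpha N}\exp\big(-s^2N/(2D^2)\big).$$
This tends to zero for small $\alpha$. Thus, w.h.p., all such submatrices of $W$ have norm at most $5\rho s$.

Take $L$ so large that $\nu\le\alpha$. For $|I|\le\alpha N$, apply Cauchy–Schwarz and Lemma D.1 to the rows of $W$ in $I$. On (18), this gives
$$\|1_Im(v)\|_N\le5e^{2\pi}\rho s\,\omega_{\min}^{-1}\|v\|_N.$$
The $\omega_j$ are bounded below uniformly in $\tau\le\tau_0$, so a small $s$ proves the claim. □

**Lemma D.3.** *Let $r$ depend only on the oscillator parameters and $\tau$, with $0<r_j\le K_0$ for a fixed $K_0$. Fix $\zeta,\alpha'>0$. For every sufficiently large $L$, w.h.p., for each $x\in\mathbb T_r$ all but at most $\alpha'N$ indices satisfy*
$$\omega_jm_j(x)\le\rho\|r\|_N+3\zeta,\qquad\big|\omega_jp_j(x)-\pi^{-3/2}\rho\|r\|_N\big|\le3\zeta.$$

*Proof.* Condition on oscillator parameters that satisfy the band bound in (18), with $\nu\le1$. Constants $C$ are independent of $N,L,\tau$ and of these parameters. Put $s=\rho\|r\|_N/\sqrt2$ and
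$$
\Delta_j(x)=\Big|\omega_jm_j(x)-s\sqrt{2/\pi}\Big|+\sup_\varphi\Big|\omega_jp_j(x,\varphi)-\frac s{\sqrt{2\pi}}\operatorname{avg}_k|\sin(\varphi+k\theta_j)|\Big|.
$$

*Step 1: one row and one point.* Fix $x$ and $j$. Write $h_k=h_{k,j}(x)$ and $\Gamma_{kk'}=\mathbb Eh_kh_{k'}$. Then
$$
\Gamma_{kk'}=\frac{\rho^2}N\operatorname{Re}\sum_le^{ik\theta_l}x_l\operatorname{Re}(e^{ik'\theta_l}x_l),\qquad
\Gamma_{kk}-s^2=\frac{\rho^2}{2N}\operatorname{Re}\sum_le^{2ik\theta_l}x_l^2.
$$
Apply Lemma D.1 with $A=(1/N,\dots,1/N)$, for which $\|A_{\mathcal B_n}\|\le\sqrt{\nu/N}$. For the second sum, apply it on both windows $[0,T)$ and $[T,2T)$. We obtain
$$\operatorname{avg}_{k,k'}|\Gamma_{kk'}|+\operatorname{avg}_k|\Gamma_{kk}-s^2|\le C\sqrt\nu.\tag{19}$$

Each $h_k$ is a linear combination of the $G_{jl}$ with coefficients of size at most $C/\sqrt N$. Consequently, $\mathbb E|h_k|$ and $\mathbb E|h_kh_{k'}|$ differ by $o(1)$ from their values for a centred Gaussian pair with the same covariance, uniformly over such coefficients. Indeed, along any subsequence on which the covariances converge, the bivariate Lindeberg theorem applies, and bounded fourth moments give uniform integrability.

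For a centred Gaussian pair, the Hermite expansion gives $|\operatorname{Cov}(|Z|,|Z'|)|\le|\operatorname{Cov}(Z,Z')|$. Hence
$$|\operatorname{Cov}(|h_k|,|h_{k'}|)|\le|\Gamma_{kk'}|+o(1),\qquad\big|\mathbb E|h_k|-s\sqrt{2/\pi}\big|\le|\Gamma_{kk}-s^2|^{1/2}+o(1).$$
With (19), this shows that for large $N$ and any deterministic $c_k\in[-1,1]$,
$$\mathbb E|\operatorname{avg}_kc_kh_k|+\mathbb E\big|\operatorname{avg}_kc_k\big(|h_k|-s\sqrt{2/\pi}\big)\big|\le C\nu^{1/4}.$$

Since $(-ch)_+=\frac12(|c||h|-ch)$, this controls both terms of $\Delta_j(x)$ at any fixed $\varphi$. The second term is Lipschitz in $\varphi$ with constant $\operatorname{avg}_k|h_k|+s$, whose mean is at most $C$. A grid of $\lceil\nu^{-1/8}\rceil$ angles therefore gives
$$\mathbb E\Delta_j(x)\le C\nu^{1/8}.\tag{20}$$

*Step 2: all points.* Consider the $Q^N$ points of $\mathbb T_r$ whose phases are multiples of $2\pi/Q$. Each $x\in\mathbb T_r$ has such a point $x^\circ$ with $\|x-x^\circ\|_N\le\pi K_0/Q$. Also
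$$|\Delta_j(x)-\Delta_j(x^\circ)|\le2\omega_jm_j(x-x^\circ).$$
By (9) and (18), we can fix $Q$, independently of $L$, so that this difference exceeds $\zeta$ for at most $\alpha'N/3$ indices.

For fixed $x^\circ$, the variables $\Delta_j(x^\circ)$ depend on different rows of $G$ and are independent. By (20), each exceeds $\zeta$ with probability at most $\vartheta=C\nu^{1/8}/\zeta$. For $\vartheta<1$, the probability that some grid point has more than $\alpha'N/3$ such indices is at most
$$\big(2Q\,\vartheta^{\alpha'/3}\big)^N.$$
This tends to zero when $L$ is large. Hence, w.h.p., every $x$ has $\Delta_j(x)\le2\zeta$ outside at most $2\alpha'N/3$ indices.

*Step 3: the sine averages.* Let $e_j=\sup_\varphi\big|\operatorname{avg}_k|\sin(\varphi+k\theta_j)|-2/\pi\big|$. The Fourier series of $|\sin|$ gives
$$e_j\le\frac4\pi\sum_{p\ge1}\frac{\min\big(1,(T|\sin p\theta_j|)^{-1}\big)}{4p^2-1}.$$
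The set $\{\theta\in(0,\pi):T|\sin p\theta|\le\nu^{-1/2}\}$ is covered by $p+1$ intervals of length $\pi\nu^{-1/2}/(pT)$. It therefore meets at most $\nu^{-1/2}+4p$ bands. By (18),
$$\frac1N\sum_je_j\le\frac4\pi\sum_{p\ge1}\frac{\min(1,2\sqrt\nu+4p\nu)}{4p^2-1},$$
which tends to zero with $\nu$. For large $L$, we thus have $se_j\le\zeta$ outside at most $\alpha'N/3$ indices. Since $\frac s{\sqrt{2\pi}}\cdot\frac2\pi=\pi^{-3/2}\rho\|r\|_N$, the lemma follows. □

*Proof of Theorem 4.4.* For the upper bound, take $\mu=\Lambda_\infty+\eta/4$. For the lower bound, suppose first that $\Lambda_\infty\le-\varepsilon_*/2+\eta/2$. Then (16) suffices, because $\varepsilon_{\min}\le\varepsilon_*+\eta/2$ w.h.p. Otherwise take $\mu=\Lambda_\infty-\eta/4$. For both choices of $\mu$, we have $\mu+\varepsilon_*/2\ge\eta/4$.

At the intermediate points $\mu'=\Lambda_\infty\pm\eta/8$, we have $F(\mu')<1$ and $F(\mu')\ge1$, respectively. The number $\Lambda_\infty$ is bounded uniformly in $\tau$. Moving from $\mu'$ to $\mu$ therefore changes $\varepsilon_1+2\mu'$ by a factor bounded away from one. Thus, for some $c\in(0,1)$ independent of $\tau$, we have $\sqrt{F(\mu)}\le1-2c$ in the upper case and $\sqrt{F(\mu)}\ge1+2c$ in the lower case.

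Set
$$r_j=\frac1{\omega_j(\varepsilon_j+2\mu)},\qquad\text{so that}\qquad g_j=\frac1{2\omega_j}.$$
The $r_j$ are i.i.d. and uniformly bounded above and away from zero. By Chebyshev's inequality, w.h.p. $2\pi^{-3/2}\rho\|r\|_N$ is within $c$ of $\sqrt{F(\mu)}$.

Take $\zeta=c/12$. At indices satisfying the conclusion of Lemma D.3, the numbers $m_j(x)$ are uniformly bounded. At these indices, $p_j(x)-g_j$ is at most $-c/(4\omega_j)$ in the upper case and at least $c/(4\omega_j)$ in the lower case. Fix $K$ large enough for these bounds and for (10).

Choose the remaining constants in the following order.

1. Take $\chi$ from Lemma B.1, then $\alpha$ from Lemma D.2, then $\beta$ from Lemma B.1.
2. Take $\alpha'\le\beta^2/4$ for which Lemma D.2 gives $\mathrm H(\beta/(2K),\alpha')$.
3. Take $L\ge1/\beta$ large enough for both uses of Lemma D.2 and for Lemma D.3.

Then, w.h.p., the exceptional set $E$ of each $x\in\mathbb T_r$ in Lemma D.3 satisfies
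$$\|1_E(1+m(x))\|_N\le\sqrt{\alpha'}+\frac\beta{2K}\|x\|_N\le\beta.$$
Lemma B.1 applies for all $\delta\le\beta/(L+\tau_0)$ and gives both bounds on $M_n$.

Finally, $F$ is continuous and strictly decreasing, with $F(0)=(\rho/\rho_c)^2$. Hence $\Lambda_\infty$ has the sign of $\rho-\rho_c$. Take $\eta=|\Lambda_\infty|/2$ and apply Lemma 3.2. □

## E. Proof of Proposition 4.5

As in the usual duality argument for matrix inequalities, we test a candidate metric on a random state.

Put $c_0=\pi/(2\sqrt2)$. Since $P(c_0W)>1$, we have $\Lambda':=\Lambda(c_0W)>0$. Lemma B.2 gives a nonzero $r\ge0$ with
$$c_0\Phi_j(r)\ge\omega_j(\varepsilon_j+2\Lambda')r_j.$$
If the gains vanish outside the support of $r$, the corresponding coordinate subspace is invariant. Restricting to it, we may assume $r>0$.

Suppose that suitable norms exist along a sequence $\delta\to0$. Represent them in the coordinates $(\operatorname{Re}a,\operatorname{Im}a)$ by positive definite matrices $H_\delta$ of trace one, and pass to a limit $H$. Then $R^\top HR\preceq H$. The traces agree, so equality holds and $H$ commutes with $R$. As the $\theta_j\in(0,\pi)$ are distinct, the quadratic form of $H$ is $\sum_jc_j|a_j|^2$, with $c_j\ge0$ not all zero.

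Let $a_j=r_j(\cos\psi_j+i\varsigma_j/\sqrt2)$, where the $\varsigma_j$ are uniform signs, independent of each other and of $\psi$. The real covariance of $a$ has diagonal blocks $\frac12r_j^2\mathbf I_2$ and no other entries. Thus $Ra$ has the same covariance as $a$, and $\mathbb Ea_j^2=0$.

Put $h=W\operatorname{Re}a$. Choose $s_j=1$ if $h_j\operatorname{Im}a_j<0$, and $s_j=0$ otherwise. By (8) and Lemma C.1,
$$
\mathbb E\operatorname{Re}\big(\overline{a_j}(B(S)a)_j\big)=-\frac{\varepsilon_jr_j^2}2+\frac{r_j\mathbb E|h_j|}{2\sqrt2\,\omega_j}\ge-\frac{\varepsilon_jr_j^2}2+\frac{c_0r_j\Phi_j(r)}{2\omega_j}\ge\Lambda'r_j^2.
$$
Since $\mathbb E\|Ra\|_{H_\delta}^2=\mathbb E\|a\|_{H_\delta}^2$, nonexpansiveness implies
$$
0\ge\frac{\mathbb E\|J(S)a\|_{H_\delta}^2-\mathbb E\|a\|_{H_\delta}^2}{2\tau\delta}\longrightarrow\sum_jc_j\,\mathbb E\operatorname{Re}\big(\overline{a_j}(B(S)a)_j\big)\ge\Lambda'\sum_jc_jr_j^2>0.
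$$
This is a contradiction. □
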